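# How bad are the local minima of cross-validation loss? Minimax optimality in ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leave-one-out cross-validation (CV) loss of ridge regression can have several local minima, but statistical guarantees for CV describe the global one. What happens when an optimizer stops at another? We study linear models with bounded covariates, in any dimension and with no condition on the spectrum. We prove that, on a search interval that depends only on the sample size, *every* local minimum attains the dimension-free minimax out-of-sample error, including its exact asymptotic constant. If the interval has no upper limit, the worst local minimum loses a factor of two, and this factor is sharp. The smallest local minimum also adapts to the spectrum and attains fast rates. Finally, we give a version with weaker constants that covers logistic regression and needs no model.

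## 1 Introduction

The regularization parameter of ridge regression is usually chosen by cross-validation. Much is known about the global minimizer of the CV loss and of related criteria (Li, 1986; Kneip, 1994; Patil et al., 2021). But Stephenson et al. (2021) showed that the leave-one-out CV (LOOCV) loss can have several local minima on real data. They ruled this out when the covariate matrix has a nearly flat spectrum and further regularity conditions hold. For general spectra, they asked how bad the local minima can be, in CV loss and in out-of-sample error.

One response is to avoid local minima. Tew et al. (2023) replace CV with a Bayesian objective that is unimodal in large samples. Sharma (2026) shows that exact global minimization of validation loss takes polynomial time for ridge regression, although it is NP-hard for the LASSO. Neither result describes the output of a local optimizer of the CV loss.

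Closer to our question, Timmermans and Alvarez (2026) study the stationarity equation of the fixed-design ridge risk. They prove that it has a unique solution at small noise, and they observe in simulations that non-global solutions cost little. For a different tuning criterion, Raus and Hämarik (2018) show that *some* local minimizer is good. We know of no earlier guarantee for *all* local minimizers of the CV loss under a general spectrum.

Our first contribution is such a guarantee. Suppose the covariates have norm at most one, the coefficient vector has norm $R$, and the noise has variance $\sigma^2$. With $N$ observations, no estimator can guarantee excess out-of-sample error asymptotically below
$$\frac{\sigma R}{2\sqrt N},$$
even if it knows $\sigma$, $R$ and the covariate distribution. We prove that every local minimizer of the LOOCV loss on $[\log^2N,\,N/\log^2N]$ attains this value. The proof does not control the number or location of the local minima. It shows that a vanishing derivative is already a certificate of small error.

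Our second contribution is to determine what the optimizer's settings do affect. A lower limit on the search is necessary. Removing the upper limit costs exactly a factor of two. The first local minimum reached from below attains faster rates when the spectrum allows them.

Our third contribution is a bound on the local minima for $\ell_2$-regularized smooth convex losses, valid for every dataset with bounded covariates.

## 2 Setup and notation

The data are $(x_n,y_n)\in\mathbb R^D\times\mathbb R$ for $n=1,\dots,N$, collected in $X\in\mathbb R^{N\times D}$ and $Y\in\mathbb R^N$. The dimension $D$ is arbitrary. Define
$$\hat\theta(\lambda):=\arg\min_\theta\|Y-X\theta\|^2+\lambda\|\theta\|^2,\qquad L(\lambda):=\sum_{n=1}^N\big(y_n-\langle x_n,\hat\theta_n(\lambda)\rangle\big)^2,$$
where $\hat\theta_n$ is fitted without observation $n$. We allow $\lambda=\infty$, where all fits are zero.

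**Condition 1.** $\|x_n\|\le1$ for all $n$.

Any other bound on the norms reduces to this one by rescaling $\lambda$ and $\theta$. We do not center or standardize the columns of $X$.

**Assumption 1.** The pairs $(x_n,y_n)$ are i.i.d., with $y_n=\langle x_n,\theta^*\rangle+\varepsilon_n$. The noise $\varepsilon_n$ is independent of $x_n$, has mean zero and variance $\sigma^2>0$, and satisfies $\mathbb E\exp(\varepsilon_n^2/(\kappa\sigma)^2)\le2$.

Write $R:=\|\theta^*\|$. The excess out-of-sample error is
$$\mathcal E(\lambda):=\mathbb E_x\langle x,\hat\theta(\lambda)-\theta^*\rangle^2,$$
where $x$ is a fresh covariate and the training data are held fixed.

Put $s:=1/\lambda$ and
$$K:=XX^T,\quad M:=(I+sK)^{-1},\quad H:=I-M,\quad W:=\operatorname{diag}(1/M_{nn}).$$
The training residuals are $e:=MY$. By the usual leave-one-out formula, the LOOCV residuals are $r:=We$, so $L=\|r\|^2$. Thus $L$ is a smooth rational function of $s\ge0$. Since $\partial_sM=-KM^2$,
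$$-\tfrac12\partial_sL=\langle W^2e,KMe\rangle-\sum_n r_n^2\,\frac{(KM^2)_{nn}}{M_{nn}}.\tag{1}$$

We search over an interval $\mathcal I=[\lambda_-,\lambda_+]$ with $0<\lambda_-<\lambda_+\le\infty$.

**Definition 1.** A point $\lambda\in\mathcal I$ is *stationary* if $\partial_sL\le0$ whenever $\lambda<\lambda_+$, and $\partial_sL\ge0$ whenever $\lambda>\lambda_-$.

Every local minimizer of $L$ on $\mathcal I$ is stationary, including those at the endpoints.

## 3 Local minima need not be equally good

We begin with two examples that limit what can be proved. The results of this section are proved in Appendix A.

**Proposition 1.** There are models satisfying Condition 1 and Assumption 1, with standard Gaussian noise, that behave as follows.

(a) Fix $a\in(0,1)$ and let $\lambda_+=\infty$. Here $D=2$, $R=1$ and $\mathcal E(\infty)=a/\sqrt N$. The probability that $\lambda=\infty$ is a strict local minimizer tends to a positive limit.

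(b) Fix $t\in(-1,1)$ and let $\lambda_-=N^t$. Here $R=0$. For large $N$, with probability at least $0.08$, the point $\lambda_-$ is a strict local minimizer and $N\mathcal E(\lambda_-)\ge\frac15\sqrt{N/\lambda_-}$.

In part (a), Theorem 2 below shows that another local minimizer has error $O(N^{-1}\log N)$ when $\lambda_-$ is a large multiple of $\log N$. So we cannot expect every local minimum to be within a constant factor of the best one on each problem. We instead compare with the best guarantee that any method can offer. That benchmark follows from the classical argument of Pinsker (1980).

**Proposition 2.** Fix $\sigma,R>0$ and $\eta\in(0,1)$. For every sequence of estimators, there are models satisfying Condition 1 and Assumption 1, with Gaussian noise and $\|\theta^*\|\le R$, in which the excess error is at least $(\frac12-\eta)\sigma R/\sqrt N$ with probability tending to one.

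## 4 What does a vanishing derivative say about the error?

Fix $X$. Let $f:=X\theta^*$ and $A:=I-WM$, so that $AY$ is the vector of leave-one-out predictions. Define
$$B:=\|Mf\|^2,\qquad V:=\sigma^2\|A\|_F^2.$$
These are the squared bias of the fitted values and the total variance of the leave-one-out predictions. A dot denotes $\lambda\,d/d\lambda$, and we put $b:=\dot B/2$ and $v:=-\dot V/2$.

All four quantities have spectral representations. Let $G:=X^TX$ and $G_n:=G-x_nx_n^T$. Row $n$ of $A$ has a zero in position $n$ and has squared norm $x_n^TG_n(G_n+\lambda)^{-2}x_n$. Define measures $p,q$ on $[0,\infty)$ by
$$\int g\,dp=\theta^{*T}g(G)\theta^*,\qquad \int g\,dq=\sum_nx_n^Tg(G_n)x_n.$$
Their masses are $R^2$ and at most $N$. With $h=h(\mu):=\mu/(\mu+\lambda)$,
$$\begin{aligned}B&=\lambda\int h(1-h)\,dp,& b&=\lambda\int h^2(1-h)\,dp,\\ V&=\frac{\sigma^2}\lambda\int h(1-h)\,dq,& v&=\frac{\sigma^2}\lambda\int h(1-h)^2\,dq.\end{aligned}\tag{2}$$
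In particular,
$$b\le B\le\frac{\lambda R^2}4,\qquad v\le V\le\frac{\sigma^2N}{4\lambda},\qquad b\le\frac{4\lambda R^2}{27}.\tag{3}$$

The usual analysis minimizes the sum of the bounds on $B$ and $V$. It selects $\lambda=\sigma\sqrt N/R$ and obtains $B+V\le\sigma R\sqrt N/2$. A critical point of $B+V$ can be far from this choice of $\lambda$.

However, Cauchy–Schwarz in (2) gives $B^2\le\lambda R^2b$ and $V^2\le\sigma^2Nv/\lambda$. At a critical point $b=v$, so we may use the bound on $v$ in the first inequality and the bound on $b$ in the second. Then $\lambda$ cancels, and both $B$ and $V$ are at most $\sigma R\sqrt N/2$. A finer argument, given in Appendix B, shows that even their sum obeys this bound.

**Proposition 3.** Under Condition 1, for every $\lambda\in(0,\infty)$,
$$B+V\le\frac12\sqrt{R^2+7(v-b)_+/\lambda}\ \sqrt{\sigma^2N+7\lambda(b-v)_+}.$$
In particular, $B+V\le\sigma R\sqrt N/2$ at every critical point of $B+V$.

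## 5 Every local minimum of $L$ is minimax optimal

Proposition 3 concerns a curve that we cannot observe. The observed loss $L$ may have additional local minima created by noise, and we care about error on new data. Our main theorem handles both differences.

**Theorem 1.** Suppose Condition 1 and Assumption 1 hold. For each $\eta\in(0,1)$ there is a constant $c=c(\eta,\kappa)$ with the following property. If $N\ge c$ and $\lambda_-\ge c\log N$, then with probability at least $1-1/N$, every stationary point $\lambda\in\mathcal I$ satisfies
$$\max\Big\{N\mathcal E(\lambda),\ L(\lambda)-\min_{\mathcal I}L\Big\}\le(\gamma+\eta)\,\sigma R\sqrt N+c\Delta.$$
Here $\gamma=\frac12$ if $\lambda\le N/(c\log N)$ and $\gamma=1$ otherwise, and
$$\Delta:=\lambda_-R^2+\sigma^2\Big(\sqrt{\frac{N\log N}{\lambda_-}}+\frac N{\lambda_+}+\log N\Big).$$

*Proof sketch.* We show that $\dot L/2$ is close to $b-v$, with an error whose leading part is a small multiple of $b+v$. So $b$ and $v$ nearly balance at an interior stationary point, and Proposition 3 applies. For very large $\lambda$ this approximation is too coarse, and we use (1) directly. Finally, we compare $B+V$ with $N\mathcal E$. The full proof is in Appendix C. ∎

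The constant $c$ does not depend on $D$, $\sigma$, $R$ or the covariate distribution. Combining the theorem with Section 3 gives sharp constants.

**Corollary 1.** Fix $\sigma,R>0$ and $\kappa$. Let $D$, the covariate distribution and the direction of $\theta^*$ vary arbitrarily with $N$.

(a) On $\mathcal I=[\log^2N,\,N/\log^2N]$, all local minimizers simultaneously satisfy
$$\mathcal E(\lambda)\le\big(\tfrac12+o_P(1)\big)\frac{\sigma R}{\sqrt N}.$$
No estimator has this guarantee with a smaller constant.

(b) On $\mathcal I=[\log^2N,\infty]$, the same bound holds with $1$ in place of $\frac12$. For the worst local minimizer, the constant $1$ cannot be reduced.

*Proof.* In both cases $\Delta=o(\sqrt N)$, and Theorem 1 applies for every fixed $\eta$ once $N$ is large. Sharpness follows from Proposition 2 and Proposition 1(a). ∎

## 6 Theorem 1 in practice

**How should the search interval be set?** The interval in Corollary 1(a) requires no knowledge of $\sigma$, $R$ or the spectrum. Its upper limit only saves a factor of two. The lower limit matters more: Proposition 1(b) shows that the term $\sigma^2\sqrt{N\log N/\lambda_-}$ in $\Delta$ is necessary up to the factor $\sqrt{\log N}$. It also shows that, when $\lambda_-$ is near $1/N$, a local minimum can have nearly constant excess error.

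**Where should the optimizer start?** In kernel density estimation, spurious minima of the CV loss tend to undersmooth (Hall and Marron, 1991), which favors the largest local minimizer. In our setting, once the lower limit is in place, the smallest one has the stronger guarantee. Let $\Gamma:=N\,\mathbb E[xx^T]$, and define the effective dimension
$$d(\rho):=\operatorname{tr}\big(\Gamma^2(\Gamma+\rho)^{-2}\big).$$

**Theorem 2.** In the setting of Theorem 1, and on the same event, the smallest local minimizer $\lambda_1$ of $L$ on $\mathcal I$ satisfies, for every finite $\rho\in\mathcal I$,
$$N\mathcal E(\lambda_1)\le\frac{\rho R^2}3+(1+\eta)\sigma^2d(\rho)+c\Big(R^2+\frac{\sigma^2\rho}{\lambda_-}\Big)\log N.$$
The same bound holds at every stationary point $\lambda\le\rho$.

The proof is in Appendix D. To illustrate, take $\mathcal I=[c\log N,\infty]$ and fix $\sigma$ and $R$.

- The choice $\rho=\lambda_-$ gives $\mathcal E(\lambda_1)\le(1+\eta)\sigma^2D/N+O(N^{-1}\log N)$, whatever the condition number.
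- If the $j$th eigenvalue of $\mathbb E[xx^T]$ is $O(j^{-\alpha})$ with $\alpha>1$, then $d(\rho)=O((N/\rho)^{1/\alpha})$. The choice $\rho=N^{1/(\alpha+1)}$ gives $\mathcal E(\lambda_1)=O(N^{-\alpha/(\alpha+1)})$. This is the minimax rate for that class (Caponnetto and De Vito, 2007).

**How many evaluations are needed?** Take the interval of Corollary 1(a). If neither endpoint is stationary, then $L'$ changes sign on it. Bisection in $\log\lambda$ brackets a stationary point to within a factor $1+\eta$ using $O(\log(\eta^{-1}\log N))$ evaluations of $L'$. By (3), $B+V$ changes by at most a factor $(1+\eta)^2$ across the bracket. Our proof bounds $\mathcal E$ through $B+V$, so both ends inherit the out-of-sample guarantee up to this factor. Carmon and Hinder (2022) use bisection on a different certificate to tune the step size of stochastic gradient descent.

**Does the model need to be correct?** With a higher lower limit and weaker constants, we need neither Assumption 1 nor squared loss. Let $\varphi(z,y)$ be three times continuously differentiable in $z$, with
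$$|\varphi'|\le1,\qquad0\le\varphi''\le1,\qquad|\varphi'''|\le\varphi''.$$
Logistic loss satisfies these bounds. For the next theorem only, let $F(\theta):=\sum_n\varphi(\langle x_n,\theta\rangle,y_n)$, let $\hat\theta(\lambda)$ minimize $F(\theta)+\lambda\|\theta\|^2/2$, and let $L(\lambda):=\sum_n\varphi(\langle x_n,\hat\theta_n(\lambda)\rangle,y_n)$.

**Theorem 3.** Suppose Condition 1 holds, and let $\mathcal I=[\sqrt N,\lambda_+]$ with any finite $\lambda_+$.

(a) For every dataset, every stationary point $\lambda>\sqrt N$ satisfies
$$L(\lambda)\le\inf_\theta\big\{F(\theta)+40\sqrt N(1+\|\theta\|)\big\}.$$

(b) Suppose the data are i.i.d., and let $\mathcal R(\theta):=\mathbb E[\varphi(\langle x,\theta\rangle,y)-\varphi(0,y)]$. With probability at least $1-\delta$, every stationary point satisfies
$$\mathcal R(\hat\theta(\lambda))\le\inf_\theta\Big\{\mathcal R(\theta)+C\,\frac{\|\theta\|^2+\log(e/\delta)}{\sqrt N}\Big\},$$
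where $C$ is an absolute constant.

The proof is in Appendix E.

## 7 Discussion

Quasiconvexity is not needed for local optimization of the LOOCV loss to have optimal worst-case error. Stationarity on a suitable interval is enough, and starting from below adds adaptivity to the spectrum. Several questions remain.

**Typical signals.** Proposition 1(a) hides the signal in a direction of low variance. Under which conditions on the signal is every local minimum comparable to the best one for the problem at hand?

**Smaller regularization.** Our condition $\lambda_-\ge c\log N$ makes all leverages small. It excludes the usual proportional regime, where the best $\lambda$ is of order one in our scaling. Proposition 1(b) shows that any extension to that range needs an additional term or assumption.

**Other models.** Theorem 3 does not identify an exact constant. We also do not know whether a version of Theorem 1 holds for the LASSO or for several hyperparameters.

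## References

- F. Bach (2010). Self-concordant analysis for logistic regression. *Electron. J. Statist.*
- P. Bartlett and S. Mendelson (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR.*
- O. Bousquet and A. Elisseeff (2002). Stability and generalization. *JMLR.*
- A. Caponnetto and E. De Vito (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*
- Y. Carmon and O. Hinder (2022). Making SGD parameter-free. *COLT.*
- P. Hall and J. S. Marron (1991). Local minima in cross-validation functions. *JRSS B.*
- D. Hsu, S. Kakade and T. Zhang (2012). Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electron. Commun. Probab.*
- D. Hsu, S. Kakade and T. Zhang (2014). Random design analysis of ridge regression. *Found. Comput. Math.*
- A. Kneip (1994). Ordered linear smoothers. *Ann. Statist.*
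- K.-C. Li (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.*
- P. Patil, Y. Wei, A. Rinaldo and R. Tibshirani (2021). Uniform consistency of cross-validation estimators for high-dimensional ridge regression. *AISTATS.*
- M. Pinsker (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*
- T. Raus and U. Hämarik (2018). Heuristic parameter choice in Tikhonov method from minimizers of the quasi-optimality function. In *New Trends in Parameter Identification for Mathematical Models.*
- M. Rudelson and R. Vershynin (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*
- D. Sharma (2026). Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.
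- W. Stephenson, Z. Frangella, M. Udell and T. Broderick (2021). Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression. arXiv:2107.09194.
- S. Y. Tew, M. Boley and D. Schmidt (2023). Bayes beats cross validation: efficient and accurate ridge regression via expectation maximization. arXiv:2310.18860.
- J. Timmermans and S. Alvarez (2026). Optimal ridge regularization revisited. arXiv:2605.28679.

## Appendix A. Proofs of Propositions 1 and 2

Here $\mathbf e_j$ denotes a standard basis vector.

**Proof of Proposition 1(a).** Let $x=\mathbf e_2$ with probability $a/\sqrt N$, and $x=\mathbf e_1$ otherwise. Let $\theta^*=\mathbf e_2$, so that $\mathcal E(\infty)=a/\sqrt N$.

Let $S_j$ be the sum of the responses with covariate $\mathbf e_j$. At $s=0$, (1) reads
$$\tfrac12\partial_sL=\|Y\|^2-S_1^2-S_2^2.$$
In probability, $\|Y\|^2/N\to1$ and $S_2/\sqrt N\to a$. Also $S_1/\sqrt N$ converges in law to a standard Gaussian $g$. Hence $\mathbb P(\partial_sL>0)\to\mathbb P(g^2<1-a^2)>0$. ∎

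**Proof of Proposition 1(b).** Put $\lambda=\lambda_-$, $m=\lceil\sqrt{N/\lambda}/4\rceil$ and $\theta^*=0$. Let $x=\sqrt{2\lambda/N}\,\mathbf e_0$ with probability $1/2$. Otherwise let $x$ be uniform on $\mathbf e_1,\dots,\mathbf e_m$.

The loss is a sum over blocks of observations with equal covariates. Consider a block of size $k\ge2$ with covariate norm $\alpha$. Summing over that block, put
$$g=k^{-1/2}\sum y_n,\qquad Q=\sum y_n^2-g^2,\qquad h=\frac{k\alpha^2}{k\alpha^2+\lambda}.$$
The block contributes $(Q+(1-h)^2g^2)/(1-h/k)^2$ to $L$. Since $\dot h=-h(1-h)$, it contributes to $\dot L/2$ the amount
$$h(1-h)\Big[\frac{(1-h)g^2}{(1-h/k)^2}-\frac{Q+(1-h)^2g^2}{k(1-h/k)^3}\Big].$$

For block $0$ we have $h\to1/2$, so the contribution is $g_0^2/8-1/4+o_P(1)$. By Chernoff's bound, the other blocks all have size $(1+o_P(1))N/(2m)$, uniformly. Using $1-h\le\lambda/k$, their total contribution is at least
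$$-(1+o_P(1))\,\lambda\Big(\frac{2m}N\Big)^2\frac N2=-\frac18+o_P(1).$$
Thus $\liminf\mathbb P(\dot L(\lambda_-)>0)\ge\mathbb P(g_0^2>3)>0.08$.

For $j\ge1$, coordinate $j$ of $\hat\theta$ is $h_jg_j/\sqrt{k_j}$, and $h_j\to1$ uniformly. Therefore
$$N\mathcal E\ge(1+o_P(1))\sum_{j\ge1}g_j^2=(1+o_P(1))m.\qquad∎$$

**Proof of Proposition 2.** Let $D=\lceil R\sqrt N/\sigma\rceil$, and let $x$ be uniform on the basis vectors. Any predictor is then a vector $\tilde\theta$, with excess error $\|\tilde\theta-\theta^*\|^2/D$.

Draw the coordinates of $\theta^*$ independently from $\mathcal N(0,(1-\eta)R^2/D)$. With probability tending to one, $\|\theta^*\|\le R$ and each basis vector is observed $(1+o(1))N/D$ times. For such counts and large $N$, the posterior coordinates are independent Gaussians with variances
$$\Big(\frac D{(1-\eta)R^2}+(1+o(1))\frac D{R^2}\Big)^{-1}\ge\frac{(1-\eta)R^2}{2D}.$$
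Shifting a centered Gaussian stochastically increases its absolute value. So, given the data, $\|\tilde\theta-\theta^*\|^2$ stochastically dominates $(1-\eta)R^2\chi^2_D/(2D)$.

Under the prior, the claimed lower bound and $\|\theta^*\|\le R$ therefore hold jointly with probability tending to one. By averaging, the same is true for some deterministic sequence $\theta^*$. ∎

## Appendix B. Proof of Proposition 3

**Lemma 1.** Let $\pi$ be a measure on $[0,1]$ with mass at most $a$, where $a>0$. If $\int t^2(1-t)\,d\pi=a\,u^2(1-u)$ with $u\in(0,2/3]$, then $\int t(1-t)\,d\pi\le a\,u(1-u)$.

*Proof.* Add an atom at zero to make the mass equal to $a$. If $u=2/3$, then $\pi$ is concentrated at $2/3$ and the claim holds. Otherwise use the identity
$$(1-2u)\big[t^2(1-t)-u^2(1-u)\big]-u(2-3u)\big[t(1-t)-u(1-u)\big]=(t-u)^2\big[(1-t)(1-u)^2+tu^2\big].$$
The right side is nonnegative on $[0,1]$. Integrate, and divide by $u(2-3u)>0$. ∎

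**Proof of Proposition 3.** Let $w=\max(b,v)$. If $w=0$, then $B=V=0$ by (2). Otherwise define two measures on $[0,1]$:

- $\pi_1$ is the image of $\lambda p$ under $h$, plus an atom of mass $\frac{27}4(w-b)$ at $2/3$.
- $\pi_2$ is the image of $\sigma^2q/\lambda$ under $1-h$, plus an atom of mass $\frac{27}4(w-v)$ at $2/3$.

Both integrate $t^2(1-t)$ to $w$. Their masses are at most
$$a_1=\lambda R^2+7(v-b)_+,\qquad a_2=\sigma^2N/\lambda+7(b-v)_+.$$
Choose $u_i\in(0,2/3]$ with $w=a_iu_i^2(1-u_i)$. Lemma 1 gives $B\le w/u_1$ and $V\le w/u_2$. Take the geometric mean of the two expressions for $w$, and write $\bar u=(u_1+u_2)/2$. Then
$$B+V\le\sqrt{a_1a_2}\,(u_1+u_2)\sqrt{(1-u_1)(1-u_2)}\le2\bar u(1-\bar u)\sqrt{a_1a_2}\le\tfrac12\sqrt{a_1a_2}.\qquad∎$$

## Appendix C. Proof of Theorem 1

Throughout, $C$ denotes constants that depend only on $\kappa$. It suffices to prove Theorems 1 and 2 for sufficiently small $\eta$, with $C\eta$ in place of $\eta$. Put
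$$\ell:=\log N,\qquad\Lambda:=100\eta^{-6}\ell,\qquad\tau:=\sigma^2\ell+R^2/N^2,$$
and take $c\ge100\eta^{-6}$, so that $\lambda_-\ge\Lambda$. We call an event *likely* if its probability is at least $1-CN^{-8}$.

### C.1 Preliminaries

We use three standard concentration inequalities.

**(T1)** For a fixed vector $a$ and a fixed matrix $Q$, it is likely that
$$|\langle a,\varepsilon\rangle|\le C\sigma\|a\|\sqrt\ell,\qquad|\varepsilon^TQ\varepsilon-\sigma^2\operatorname{tr}Q|\le C\sigma^2\big(\|Q\|_F\sqrt\ell+\|Q\|\ell\big).$$
These are the sub-Gaussian tail bound and the Hanson–Wright inequality (Rudelson and Vershynin, 2013). We apply them conditionally on $X$.

**(T2)** (Hsu et al., 2012.) Let $\xi_n$ be independent, centered, symmetric random matrices. Suppose $\|\xi_n\|\le u$, $\|\sum\mathbb E\xi_n^2\|\le w$ and $\operatorname{tr}\sum\mathbb E\xi_n^2\le kw$. Then for $t>0$,
$$\mathbb P\Big(\Big\|\sum\xi_n\Big\|>\sqrt{2wt}+ut/3\Big)\le\frac{2kt}{e^t-t-1}.$$

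**(T3)** Let $U$ be a sum of adapted random variables with values in $[0,u]$. Let $\bar U$ be the sum of their conditional means given the past. With probability at least $1-2e^{-t}$,
$$|U-\bar U|\le\eta\bar U+ut/\eta.$$
Indeed, $e^z\le1+z+z^2$ for $|z|\le1$, so $\exp\big((\pm\eta(U-\bar U)-\eta^2\bar U)/u\big)$ has expectation at most one.

We also need some deterministic facts for $\lambda\ge1$. Jensen's inequality gives $M_{nn}\ge(1+K_{nn}/\lambda)^{-1}\ge\lambda/(1+\lambda)$. Also $\dot M=MH$, and
$$0\le(MH)_{nn}=M_{nn}-(M^2)_{nn}\le M_{nn}(1-M_{nn}).$$
With $\Omega:=\operatorname{diag}((MH)_{nn}/M_{nn})$, it follows that
$$I\preceq W\preceq(1+1/\lambda)I,\quad\|W^2-I\|\le3/\lambda,\quad0\preceq\Omega\preceq I/\lambda,\quad-\dot A=WMH-\Omega WM.\tag{4}$$
Differentiating each row of $A$ gives
$$\sigma^2\|\dot A\|_F^2=\frac{\sigma^2}\lambda\int h(1-h)^3\,dq\le v.\tag{5}$$

### C.2 The effect of the noise

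**Lemma 2.** For each fixed finite $\lambda\ge\Lambda$, the following are likely:
$$|\dot L/2-(b-v)|\le\eta(b+v)+CB/\lambda+C\tau/\eta,\tag{6}$$
$$\big|L-\|\varepsilon\|^2-(B+V)\big|\le C\eta(B+V)+C\tau/\eta,\tag{7}$$
$$|\langle M^2f,\varepsilon\rangle|\le\eta B+C\tau/\eta.\tag{8}$$

*Proof.* Let $\beta=WMf$, so that $r=\beta+(I-A)\varepsilon$. Then
$$\dot L/2=\langle\beta,\dot\beta\rangle+\big\langle(I-A)^T\dot\beta-\dot A^T\beta,\ \varepsilon\big\rangle-\varepsilon^T(I-A)^T\dot A\,\varepsilon.$$
We treat the three terms in turn.

We have $\dot\beta=WMHf-\Omega\beta$, $\|\beta\|\le2\sqrt B$ and $\|MHf\|^2\le b\le B$. By (4),
$$|\langle\beta,\dot\beta\rangle-b|=\big|\langle(W^2-I)Mf,MHf\rangle-\langle\beta,\Omega\beta\rangle\big|\le7B/\lambda.$$

For the linear term, $\|I-A\|\le2$ and $\|\dot\beta\|\le2\sqrt b+2\sqrt B/\lambda$. Moreover,
$$\|\dot A^T\beta\|=\|MHW^2Mf-MW\Omega\beta\|\le\sqrt b+7\sqrt B/\lambda.$$
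So its coefficient vector has norm at most $C(\sqrt b+\sqrt B/\lambda)$.

Since $\dot A$ has zero diagonal, the quadratic term, including its sign, has conditional mean $\sigma^2\operatorname{tr}(A^T\dot A)=-v$. By (4) and (5), its matrix has operator norm at most $C$ and Frobenius norm at most $2\sqrt v/\sigma$.

By (T1), it is therefore likely that
$$|\dot L/2-(b-v)|\le7B/\lambda+C\sigma\sqrt\ell\big(\sqrt b+\sqrt v+\sqrt B/\lambda\big)+C\sigma^2\ell.$$
The AM–GM inequality gives (6).

For (7), expand
$$L-\|\varepsilon\|^2=\|\beta\|^2+2\langle(I-A)^T\beta,\varepsilon\rangle+\varepsilon^T(A^TA-2A)\varepsilon.$$
Here $B\le\|\beta\|^2\le(1+3/\lambda)B$. The quadratic term has conditional mean $V$. Its matrix has operator norm at most $C$ and Frobenius norm at most $C\sqrt V/\sigma$. Apply (T1) and AM–GM again.

The same steps give (8), because $\|M^2f\|\le\sqrt B$. ∎

### C.3 The effect of the random covariates

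The whitening in the next proof is standard (see Hsu et al., 2014). The additional work is to compare the variances to within a factor $1+C\eta$.

**Lemma 3.** For each fixed finite $\lambda\ge\Lambda$, the following are likely:
$$V\le(1+C\eta)\sigma^2d(\lambda)+C\tau/\eta,\tag{9}$$
$$N\mathcal E\le(1+C\eta)(B+V)+C\Lambda R^2+C\tau/\eta.\tag{10}$$

*Proof.* **Step 1: whitening.** Let $Z$ have rows $z_n=(\Gamma+\lambda)^{-1/2}x_n$, so that $\|z_n\|^2\le1/\lambda$. Put
$$P=\mathbb E[Z^TZ]=\Gamma(\Gamma+\lambda)^{-1},\qquad\Xi=Z^TZ-P,\qquad d=d(\lambda)=\|P\|_F^2\le N.$$
The matrices $\xi_n=z_nz_n^T-P/N$ satisfy $\sum\mathbb E\xi_n^2\preceq P/\lambda$. Apply (T2) with $u=w=1/\lambda$, $k=N$ and $t=10\ell$. It is likely that
$$\|\Xi\|\le\eta^3.\tag{11}$$
Then $\|Z\|^2\le2$, and $J:=(I+\Xi)^{-1}$ has norm at most $2$. Since $G+\lambda=(\Gamma+\lambda)^{1/2}(I+\Xi)(\Gamma+\lambda)^{1/2}$,
$$H=ZJZ^T,\qquad S:=\Gamma^{1/2}(G+\lambda)^{-1}X^T=P^{1/2}JZ^T.$$

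**Step 2: two scalar sums.** Write $a\approx a'$ if $|a-a'|\le C(\eta\sqrt d+1)$. Let $O$ be the off-diagonal part of $ZZ^T$. We claim it is likely that
$$\|P^{1/2}Z^T\|_F\approx\sqrt d,\qquad\|O\|_F\approx\sqrt d.\tag{12}$$
We use (T3) with $u=2/\lambda$ and $t=8\ell$, so that $ut/\eta\le1$. The first claim follows because $\sum_nz_n^TPz_n$ has mean $d$.

For the second, put $Q_n=\sum_{i<n}z_iz_i^T$, so that $\|O\|_F^2=2\sum_nz_n^TQ_nz_n$. Apply (T3) to the variables $z_n^TQ_nz_n\mathbf 1\{\|Q_n\|\le2\}$. Under (11), all the indicators equal one, and twice the sum of the conditional means is
$$\frac2N\sum_n\operatorname{tr}(PQ_n)=\sum_i\frac{2(N-i)}N\,z_i^TPz_i.$$
The right side is a sum of independent terms in $[0,2/\lambda]$, with mean $d(N-1)/N$. Another application of (T3) gives $\big|\|O\|_F^2-d\big|\le C(\eta d+1)$, which proves (12).

**Step 3: the out-of-sample variance.** Let $\Pi$ project onto the eigenspaces of $P$ with eigenvalue greater than $\eta^2$, and let $\Pi'=I-\Pi$. Then
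$$\|\Pi\|_F\le\sqrt d/\eta^2,\qquad\|Z\Pi'\|^2=\|\Pi'(P+\Xi)\Pi'\|\le2\eta^2.$$
By (11) and (12),
$$\|P^{1/2}\Xi\|_F\le\|\Xi\|\,\|\Pi\|_F+\|P^{1/2}Z^T\|_F\|Z\Pi'\|+\|P^{3/2}\Pi'\|_F\approx0.$$
Since $S=P^{1/2}Z^T-P^{1/2}\Xi JZ^T$, we obtain $\|S\|_F\approx\sqrt d$.

**Step 4: the leave-one-out variance.** Let $T=\operatorname{diag}(\|z_n\|^2)$, so that $\|T\|\le\eta^3$. Define
$$\Phi:=Z\Xi-TZ=OZ-ZP.$$
The first expression gives $\|\Phi\Pi\|_F\le3\eta\sqrt d$. The second gives $\|\Phi\Pi'\|_F\le(\|O\|_F+\sqrt d)\|Z\Pi'\|$. Hence $\|\Phi\|_F\approx0$. Now
$$ZZ^T=Z(I+\Xi)JZ^T=(I+T)H+\Phi JZ^T.$$
The off-diagonal part of $H$ is $W^{-1}A$. Taking off-diagonal parts therefore gives $\|(I+T)W^{-1}A\|_F\approx\|O\|_F$. Both $I+T$ and $W$ are diagonal with entries in $[1,1+\eta]$, so $\|A\|_F\approx\sqrt d$.

Squaring gives (9). Together with Step 3, it also gives
$$\sigma^2\|S\|_F^2\le(1+C\eta)V+C\sigma^2/\eta.\tag{13}$$

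**Step 5: the out-of-sample error.** Let $\omega=\lambda(G+\lambda)^{-1}\theta^*$. Then $\|\omega\|\le R$, $\omega^TG\omega=B$, and
$$N\mathcal E=\|S\varepsilon-\Gamma^{1/2}\omega\|^2.$$
Applying (11) at the value $\Lambda$ shows it is likely that $\Gamma\preceq(1+\eta)(G+\Lambda)$. Hence $\omega^T\Gamma\omega\le(1+\eta)(B+\Lambda R^2)$. Since $\|S\|\le3$, (T1) shows it is likely that
$$N\mathcal E\le(1+\eta)\big(\omega^T\Gamma\omega+\sigma^2\|S\|_F^2\big)+C\sigma^2\ell/\eta.$$
Combining this with (13) proves (10). ∎

### C.4 Uniformity in $\lambda$

**Lemma 4.** If $N\ge c$ and $c$ is large enough, then with probability at least $1-1/N$, we have $\|\varepsilon\|\le(1+\eta)\sigma\sqrt N$ and (6)–(10) hold for all $\lambda\in[\Lambda,\infty]$.

*Proof.* The bound on $\|\varepsilon\|$ is likely by (T1). A union bound gives (6)–(10) at the points $s=j/(\Lambda N^6)$, $1\le j\le N^6$. The total failure probability is at most $CN^{-2}\le1/N$.

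For $s\in[0,1]$ we have $\|K\|,\operatorname{tr}\Gamma\le N$ and $M_{nn}\ge1/2$. So the $j$th derivatives of $M$, $W$ and $A$ in $s$ have norm at most $CN^j$ for $j\le2$. Also, the dot equals $-s\partial_s$, we have $\hat\theta=sX^TMY$, and $\|f\|^2+\|\varepsilon\|^2\le CN(R^2+\sigma^2)$.

It follows that every term in (6)–(10) is Lipschitz in $s$ with constant $CN^4(R^2+\sigma^2)$. Moving to the nearest grid point changes each term by at most $C\tau$, which the inequalities absorb. ∎

### C.5 Completing the proof

Work on the event of Lemma 4, and let $\lambda$ be stationary. By (7), $\min_{\mathcal I}L\ge\|\varepsilon\|^2-C\tau/\eta$. So, by (7) and (10), both quantities in the theorem are at most
$$(1+C\eta)(B+V)+C\Delta/\eta.\tag{14}$$
It remains to bound $B+V$.

If $\lambda<\lambda_+$, then $\dot L\ge0$. Rearranging (6) gives $(1-\eta)(v-b)\le2\eta b+CB/\lambda+C\tau/\eta$. By (3) and $\lambda\ge\eta^{-2}$,
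$$v-b\le C\eta\lambda R^2+C\sigma^2\ell/\eta.\tag{15}$$

**Case 1: $\lambda\le N/(c\ell)$ and $v\ge b$.** If $\lambda<\lambda_+$, then Proposition 3 and (15) give
$$B+V\le(\tfrac12+C\eta)\sigma R\sqrt N+C\sigma^2\sqrt{N\ell/(\eta\lambda_-)}.$$
If $\lambda=\lambda_+$, use $v-b\le\sigma^2N/(4\lambda)$ instead. This gives $B+V\le\frac12\sigma R\sqrt N+\sigma^2N/\lambda_+$.

**Case 2: $\lambda\le N/(c\ell)$ and $b>v$.** If $\lambda=\lambda_-$, then Proposition 3 and $b\le\lambda R^2/4$ give $B+V\le\frac12\sigma R\sqrt N+\lambda_-R^2$.

Otherwise $\dot L\le0$. By (6), (3) and $c\ge\eta^{-2}$,
$$\lambda(b-v)\le4\eta\lambda v+CB+C\lambda\tau/\eta\le C\eta\sigma^2N+CB+CR^2.$$
Proposition 3 gives
$$B+V\le(\tfrac12+C\eta)\sigma R\sqrt N+CR\sqrt B+CR^2.$$
Bound the middle term by $\eta B+CR^2/\eta$ and rearrange. The result is $B+V\le(\frac12+C\eta)\sigma R\sqrt N+CR^2/\eta$.

**Case 3: $\lambda>N/(c\ell)$, including $\lambda=\infty$.** Here $V\le c\sigma^2\ell/4$ by (3). If $\lambda=\lambda_-$, then $B\le\lambda_-R^2/4$.

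Otherwise $\partial_sL\ge0$. Put $u^2=e^TKMe$. The following bounds hold by (4) and $\|KM\|\le\lambda$, and they extend to $s=0$ by continuity:
$$\frac{(KM^2)_{nn}}{M_{nn}}=\lambda\Omega_{nn}\le1,\qquad\|W^2-I\|\,\|KM\|^{1/2}\le3\sqrt s\le\eta.$$
Since $\|e\|\le\sqrt L$, (1) gives $u^2-\eta u\sqrt L\le L$. Therefore
$$u\le(1+\eta)\sqrt L\le(1+C\eta)\big(\sqrt B+\sigma\sqrt N\big).$$
Now $Mf=e-M\varepsilon$ and $\|X^TMe\|\le u$. By (8),
$$B=\langle\theta^*,X^TMe\rangle-\langle M^2f,\varepsilon\rangle\le Ru+\eta B+C\tau/\eta.$$
Absorbing $R\sqrt B$ as in Case 2 gives $B\le(1+C\eta)\sigma R\sqrt N+C(R^2+\tau)/\eta$.

Substitute these bounds in (14). For small $\eta$, the variance in Case 3 contributes at most $c\Delta/2$. All other remainders total at most $C\Delta/\eta$, which is at most $c\Delta/2$ for large $c$. ∎

## Appendix D. Proof of Theorem 2

Since $L$ is rational in $s$, it is either constant or has finitely many local minimizers. So $\lambda_1$ exists. Work on the event of Lemma 4.

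First let $\lambda<\rho$ be stationary. By (15) and (3),
$$v(\lambda)\le\big(\tfrac4{27}+C\eta\big)\lambda R^2+C\sigma^2\ell/\eta.$$
The function $V(\lambda)=\sigma^2\int\mu(\mu+\lambda)^{-2}\,dq$ is convex, with slope $-2v/\lambda$. Hence
$$V(\lambda)\le V(\rho)+2(\rho-\lambda)v(\lambda)/\lambda.$$
Adding $B(\lambda)\le\lambda R^2/4\le8\lambda R^2/27$ gives
$$(B+V)(\lambda)\le\big(\tfrac8{27}+C\eta\big)\rho R^2+V(\rho)+\frac{C\sigma^2\ell\rho}{\eta\lambda_-}.$$
By (3), this also holds when $\lambda=\rho$.

Next suppose $\lambda_1>\rho$. A minimizer of $L$ on $[\lambda_-,\lambda_1]$ that is smaller than $\lambda_1$ would be a local minimizer on $\mathcal I$. So $L(\lambda_1)\le L(\rho)$. By (7) and (3),
$$(B+V)(\lambda_1)\le(1+C\eta)\big(\rho R^2/4+V(\rho)\big)+C\tau/\eta.$$

In both cases, apply (9) at $\rho$ and then (10). The theorem follows because $8/27<1/3$ and $\Lambda=100\eta^{-6}\ell$. ∎

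## Appendix E. Proof of Theorem 3

We use the stability argument of Bousquet and Elisseeff (2002) and the self-concordance argument of Bach (2010). Write $\varphi_n(z)=\varphi(z,y_n)$.

**Step 1: stability of the fit.** Let $\psi_n=\hat\theta_n-\hat\theta$ and $Q=\nabla^2F(\hat\theta)$. Let $Q_n$ be the Hessian, at $\hat\theta_n$, of the training loss without observation $n$. Thus $Q_n=\sum_{i\ne n}w_ix_ix_i^T$, where $w_i=\varphi_i''(\langle x_i,\hat\theta_n\rangle)$. Let $\bar Q_n$ be the average of that Hessian along the segment from $\hat\theta$ to $\hat\theta_n$.

The optimality conditions give
$$(\bar Q_n+\lambda)\psi_n=\varphi_n'(\langle x_n,\hat\theta\rangle)\,x_n.$$
Hence $\|\psi_n\|\le1/\lambda\le1$ and $\psi_n^T\bar Q_n\psi_n\le1/\lambda$. The bound $|\varphi'''|\le\varphi''$ implies $\varphi_i''(z+t)\le e^{|t|}\varphi_i''(z)$. Therefore
$$\psi_n^TQ_n\psi_n\le3/\lambda,\qquad\big|\varphi_i''(\langle x_i,\hat\theta\rangle)-w_i\big|\le2w_i|\langle x_i,\psi_n\rangle|.$$

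**Step 2: stability of the derivative.** Let $\zeta$ and $\zeta_n$ be the dot derivatives of $\hat\theta$ and $\hat\theta_n$. Differentiating the optimality conditions gives
$$(Q+\lambda)\zeta=-\lambda\hat\theta=\nabla F(\hat\theta),\qquad(Q_n+\lambda)(\zeta_n-\zeta)=-\lambda\psi_n+(Q-Q_n)\zeta.$$
The vector $g_n=(Q_n+\lambda)^{-1}x_n$ satisfies $\|g_n\|\le1/\lambda$ and $g_n^TQ_ng_n\le1/\lambda$. By Step 1 and Cauchy–Schwarz,
$$|\langle x_n,\zeta_n-\zeta\rangle|\le\frac{1+\|\zeta\|}\lambda+2\|\zeta\|\sum_{i\ne n}w_i|\langle x_i,\psi_n\rangle|\,|\langle x_i,g_n\rangle|\le\frac{1+5\|\zeta\|}\lambda.$$

Put $u^2=\zeta^T(Q+\lambda)\zeta=\langle\nabla F(\hat\theta),\zeta\rangle$. Compare this term by term with $\dot L=\sum_n\varphi_n'(\langle x_n,\hat\theta_n\rangle)\langle x_n,\zeta_n\rangle$. We obtain
$$|\dot L-u^2|\le\frac N\lambda(1+6\|\zeta\|)\le\frac N\lambda\Big(1+\frac{6u}{\sqrt\lambda}\Big).$$
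At a stationary point $\lambda>\sqrt N$ we have $\dot L\le0$. Then $U=u\sqrt{\lambda/N}$ satisfies $U^2\le1+6U$, so $U\le7$. Thus
$$u\sqrt\lambda\le7\sqrt N,\qquad u^2\le49\sqrt N.$$

**Step 3: proof of (a).** Fix $\theta$. If $\|\hat\theta\|\ge\|\theta\|$, then $F(\hat\theta)\le F(\theta)$ by the optimality of $\hat\theta$.

Otherwise $\omega=\theta-\hat\theta$ has norm at most $2\|\theta\|$. By Taylor's formula and the inequality $\int_0^1(1-t)e^{-at}dt\ge1/(2+a)$ for $a\ge0$,
$$\begin{aligned}F(\hat\theta)-F(\theta)&\le|\langle(Q+\lambda)\zeta,\omega\rangle|-\frac{\omega^TQ\omega}{2+\|\omega\|}\\&\le u\sqrt\lambda\,\|\omega\|+u\sqrt{\omega^TQ\omega}-\frac{\omega^TQ\omega}{2+\|\omega\|}\\&\le u\sqrt\lambda\,\|\omega\|+\frac{u^2(2+\|\omega\|)}4\ \le\ \sqrt N\,(25+39\|\theta\|).\end{aligned}\tag{16}$$
Finally, Step 1 gives $L\le F(\hat\theta)+N/\lambda\le F(\hat\theta)+\sqrt N$. This proves (a).

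**Step 4: proof of (b).** The Rademacher bound for Lipschitz losses (Bartlett and Mendelson, 2002) states that, with probability at least $1-\delta'$,
$$\sup_{\|\theta\|\le a}|F(\theta)-F(0)-N\mathcal R(\theta)|\le Ca\sqrt{N\log(e/\delta')}.$$
Apply it with $a=2^k$ and $\delta'=2^{-k-1}\delta$ for all $k\ge0$. For each $\theta$, use the smallest $k$ with $\|\theta\|\le2^k$, and then AM–GM. With probability at least $1-\delta$, for all $\theta$,
$$|F(\theta)-F(0)-N\mathcal R(\theta)|\le\sqrt N\big(\|\theta\|^2/2+C\log(e/\delta)\big).\tag{17}$$

At every stationary point and for every $\theta$,
$$F(\hat\theta)+\tfrac{\sqrt N}2\|\hat\theta\|^2\le F(\theta)+\tfrac{\sqrt N}2\|\theta\|^2+40\sqrt N(1+\|\theta\|).$$
If $\lambda=\sqrt N$ or $\|\hat\theta\|\ge\|\theta\|$, this follows from the optimality of $\hat\theta$ and $\lambda\ge\sqrt N$. Otherwise it follows from (16). Applying (17) to both $\hat\theta$ and $\theta$ proves (b). ∎
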